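# CONSISTENCY AND INCONSISTENCY OF JUMP PENALIZED LEAST SQUARES IN INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the $\ell_0$-penalized least squares estimator over piecewise parametric functions with compact parameter domain in the model $Y=(\Phi f)(X)+\varepsilon$, without assuming that $f$ is piecewise parametric. The design is random, the errors are subgaussian, and the penalty is at least a large multiple of $\log n/n$. The operator satisfies a link condition, which we verify for convolution kernels with positive monotone Fourier transform, for repeated integration and for a kernel from rheology. For penalties that tend to zero without abrupt drops, we show that the estimator is consistent for all $f$ strictly inside the range of the model if and only if the singular values of $\Phi$ satisfy $\inf_m\sigma_{2m}/\sigma_m>0$. Otherwise it is inconsistent for generic continuous $f$. In Gaussian deconvolution with step functions, an arbitrarily small $C^\infty$ perturbation of a step function can destroy consistency. For convolution with a symmetric stable density of index less than one, there is an $f$ from which the penalized step function fits stay away for all penalties at once, even with exact data. A local averaging step restores consistency for every injective operator with bounded kernel.

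*Key words and phrases:* Statistical inverse problems, change point analysis, penalized least squares estimator, Potts functional, misspecification, regularization, doubling condition, spectral gap.

## 1 Introduction

Suppose that we observe

$$y_i=(\Phi f_0)(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

at design points in a bounded interval $I$, where

$$(\Phi f)(x)=\int_{-1}^1\varphi(x,y)f(y)\,dy \tag{1.2}$$

is a known injective operator. Frick, Hohage, and Munk (2014) reconstruct $f_0$ by least squares over piecewise parametric functions, with a penalty $\lambda_n$ for each change point. Extending Boysen, Bruns, and Munk (2009a), they show that if $f_0$ is itself such a function, then the number of change points is found. Under a nondegeneracy condition the parameters are asymptotically normal at the rate $n^{-1/2}$. The degree of ill-posedness affects only the variance.

A real signal is at best close to a piecewise parametric function. The selected number of change points then grows with $n$, and the penalty has to do the work of a regularizer. With direct observations it does: Boysen, Kempe, Liebscher, Munk, and Wittich (2009b) prove consistency for general square integrable signals, and Demaret, Friedrich, Liebscher, and Winkler (2013) treat higher dimensions. With indirect observations, the convergence theorems of Ramlau and Ring (2010) and Klann and Ramlau (2013) concern piecewise constant solutions. The treatment of misspecification in Frick, Hohage, and Munk (2014, Example 3.7) keeps the number of change points fixed. To our knowledge it has been open whether the penalized estimator converges to a general $f_0$.

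We show that the answer is decided by the degree of ill-posedness. We assume a random design, subgaussian errors, a penalty of at least $C_0\log n/n$, and a link condition between $\Phi$ and the frequency scale (Assumption D). For penalties that tend to zero with $\inf_n\lambda_{n+1}/\lambda_n>0$, the estimator is consistent for every $f_0$ strictly inside the range of the model if and only if

$$\inf_{m\ge1}\ \sigma_{2m}/\sigma_m>0, \tag{1.3}$$

where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values of $\Phi$. Condition (1.3) holds for multiphase regression and for Laplace deconvolution. It fails for Gaussian deconvolution and for the operator behind the relaxation time spectrum in rheology.

Two further theorems show that the failure is due neither to rough signals nor to poor tuning.

- If the singular values decay at least like $\exp(-m^a)$ and the pieces are polynomials, then $f_0$ can be taken $C^\infty$-close to any given interior function of the model. The estimator then fails, along a subsequence, simultaneously for all penalties between $C_0\log n/n$ and $n^{-\zeta}$, for a prescribed $\zeta\in(0,1)$.
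- For step functions and a class of smooth convolution kernels with subexponentially decaying Fourier transform, the whole regularization path of a suitable $f_0$ stays away from $f_0$. For these kernels jump penalization is not a regularization method under any parameter choice rule.

The mechanism is as follows. At a given noise level, a tiny perturbation of $f_0$ can produce practically the same data as a few bursts of large and rapid oscillation. The bursts need far fewer change points than any faithful description of the perturbation, so the penalty prefers them.

Divergence of least squares on *linear* subspaces for ill-posed problems goes back to Seidman (1980). Lorenz (2008) and Storath, Weinmann, and Demaret (2014) give counterexamples for $\ell_0$ functionals without a bound on the amplitudes, where minimizers need not exist. Here the amplitudes are bounded, minimizers exist and converge weakly, and the question is whether they converge in norm.

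Our proofs use three classical ideas: oracle inequalities for complexity penalties (Barron (1991)), bang-bang solutions of the Markov moment problem (Krein and Nudelman (1977)), and the Sturm–Hurwitz principle that a function with a spectral gap must oscillate (see Eremenko and Novikov (2004)). We prove a local quantitative form of the last. The use of successive small perturbations to obtain divergence is familiar from Padé approximation (Wallin (1974)).

Section 2 fixes the setting, and Section 3 states the results. In Section 4 the link condition is established for three classes of operators. All proofs are in the supplement that follows the references.

## 2 Definitions and assumptions

### 2.1 Notations

We write $\|u\|_p$ for the norm of $L^p([-1,1])$, $\|\Phi u\|$ for the norm of $L^2(I)$, $\|\cdot\|_n$ for the empirical norm and $|E|$ for Lebesgue measure. Other intervals reduce to $[-1,1]$ by an affine map. Functions on $[-1,1]$ are extended by zero, and

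$$u^\wedge(\xi)=\int u(y)e^{-i\xi y}dy,\qquad \|u\|_{(B)}=\Big(\int_{-B}^B|u^\wedge(\xi)|^2d\xi\Big)^{1/2}.$$

The space of polynomials of degree less than $m$ is $\Pi_m$. The positive constants $c,C$ may change from line to line.

### 2.2 Piecewise continuous parametric functions

Let $\Psi\subset\mathbb R^r$ be convex and compact. Let $\mathfrak f:[-1,1]\times\Psi\to\mathbb R$ be continuous, and Lipschitz in the second argument uniformly in the first. Put $\mathcal F=\{\mathfrak f(\cdot,\vartheta):\vartheta\in\Psi\}$ and $M=\max|\mathfrak f|$. The common modulus of continuity of the members of $\mathcal F$ is denoted by $\nu$. It satisfies $\nu(\delta)\to0$ as $\delta\to0$.

The class $\mathbf F_\infty$ consists of the functions that agree with a member of $\mathcal F$ on each interval of some finite partition of $[-1,1]$. The least number of intervals needed is $N(f)$.

**Definition 2.1.** *A measurable function $f$ is called* **interior** *if $f^-+\eta\le f\le f^+-\eta$ for some $f^-,f^+\in\mathbf F_\infty$ and some $\eta>0$.*

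We assume that a continuous interior function exists. The continuous interior functions then form a nonempty open subset of $C([-1,1])$.

**Example 2.2** (Step functions)**.** If $\mathcal F$ consists of the constants in $[-M,M]$, then $f$ is interior exactly when $\sup|f|<M$.

We say that $u$ *changes sign at most $K$ times* if there are at most $K$ points $y_l$ such that $u(y)\prod_l(y-y_l)$ is a.e. nonnegative or a.e. nonpositive. One theorem needs the following condition, which polynomials of bounded degree satisfy.

**(S)** There is an $r_0$ such that the difference of any two members of $\mathcal F$ changes sign at most $r_0$ times.

### 2.3 Assumptions on the model

**Assumption A** (Error)**.** The $\varepsilon_i$ are i.i.d., and $Ee^{t\varepsilon_1}\le e^{v_0t^2/2}$ for some $v_0>0$ and all $t\in\mathbb R$.

**Assumption B** (Design)**.** The $x_i$ are i.i.d. and independent of the errors. Their density on $I$ is bounded and bounded away from zero.

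### 2.4 Integral operator

**Assumption C** (Operator)**.** The kernel $\varphi$ is bounded and measurable, and $\Phi:L^2([-1,1])\to L^2(I)$ is injective.

Then $\Phi$ is compact, so the numbers

$$w(m)=\sup\{\|\Phi u\|:\ \|u\|_2\le1,\ u\perp\Pi_m\}$$

are positive and decrease to zero. The next assumption says that a function which $\Phi$ damps far below $w(m)$ has little content at frequencies below a fixed fraction of $m$.

**Assumption D** (Link condition)**.** There are $A\ge1$ and $\gamma\in(0,1]$ such that, for all $m\ge1$ and $\|u\|_2\le1$,

$$\|u\|_{(m/A)}\le A\big(\|\Phi u\|/w(m)\big)^\gamma+Ae^{-\gamma m}.$$

Section 4 shows that this holds both for mildly and for severely ill-posed operators.

## 3 Estimate and asymptotic results

### 3.1 Characterization of consistency

**Estimate.** For $\lambda>0$ let $\hat f_{n,\lambda}\in\mathbf F_\infty$ be any function with

$$\|\Phi\hat f_{n,\lambda}-Y\|_n^2+\lambda N(\hat f_{n,\lambda})\le\inf_{f\in\mathbf F_\infty}\big\{\|\Phi f-Y\|_n^2+\lambda N(f)\big\}+n^{-1}. \tag{3.1}$$

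All results hold for every such choice. The constant $C_0$ below comes from Lemma S1.1 and does not depend on $f_0$.

**Theorem 3.1.** *Let Assumptions A–D hold. Let $\lambda_n\to0$ be positive, with $\lambda_n\ge C_0\log n/n$ for large $n$.*

*(i) If (1.3) holds, then $\|\hat f_{n,\lambda_n}-f_0\|_2\to0$ almost surely for every interior $f_0$.*

*(ii) Suppose that (1.3) fails and that $\inf_n\lambda_{n+1}/\lambda_n>0$. Then for all continuous interior $f_0$ outside a meagre subset of $C([-1,1])$,*

$$\limsup_{n\to\infty}\|\hat f_{n,\lambda_n}-f_0\|_1>0\quad\text{almost surely.}$$

All functions involved are bounded by $M$, so the same dichotomy holds in every $L^p$ with $1\le p<\infty$. The theorem covers $\lambda_n=C\log n/n$ with $C\ge C_0$, and $\lambda_n=n^{-\zeta}$ with $0<\zeta<1$.

### 3.2 Smooth signals and data driven penalties

**Theorem 3.2.** *Let Assumptions A–D and (S) hold, and let $\sigma_m=O(\exp(-m^a))$ for some $a>0$. Let $f_*\in\mathbf F_\infty$ be interior and $0<\zeta<1$. Then there is a $c>0$ with the following property. For every $l\in\mathbb N$ and $\kappa>0$ there is an $h\in C^\infty([-1,1])$ with*

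$$\|h\|_{C^l}\le\kappa,\qquad |\{h\ne0\}|\le\kappa,$$

*such that $f_0=f_*+h$ is interior and*

$$\limsup_{n\to\infty}\ \inf_{C_0\log n/n\le\lambda\le n^{-\zeta}}\|\hat f_{n,\lambda}-f_0\|_1\ge c\quad\text{almost surely.}$$

The error $c$ does not shrink with the perturbation. No rule that selects $\lambda$ from the stated range is consistent at $f_0$, even if it knows $f_0$. For some kernels, neither the upper limit on $\lambda$ nor the passage to a subsequence is needed.

**Theorem 3.3.** *Let $\mathcal F$ consist of the constants in $[-M,M]$. Let $\Phi$ be a convolution operator as in Theorem 4.1, and suppose that, for some $a>0$,*

$$\omega(2\xi)/\omega(\xi)=O(\xi^{-a}),\qquad \log\omega(\xi)=o(\xi),\qquad \xi\to\infty. \tag{3.2}$$

*Then there is a uniform limit of step functions $f_0$, with $\sup|f_0|\le M/8$, and a $c>0$ such that:*

*(i) for every $\lambda>0$, every minimizer $f$ of $\|\Phi f-\Phi f_0\|^2+\lambda N(f)$ over $\mathbf F_\infty$ satisfies $\|f-f_0\|_1\ge c$.*

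*Given errors and a design that satisfy Assumptions A and B, one can choose $f_0$ and $c$ so that also*

*(ii) almost surely, $\inf_{\lambda\ge C_0\log n/n}\|\hat f_{n,\lambda}-f_0\|_1\ge c$ for all large $n$.*

In the deterministic theory, exact data are admissible at every noise level. Hence (i) shows that no parameter choice rule makes jump penalization a convergent regularization method in the sense of Engl, Hanke, and Neubauer (1996), even for solutions bounded by $M/8$.

The proofs use (3.1) only through the oracle inequality (S1.1). The negative results therefore extend to every estimator that satisfies such an inequality, whatever its constant.

### 3.3 Restoring consistency

Divide $[-1,1]$ into $L$ equal intervals. Let $\mathcal M_Lf$ be obtained from $f\in\mathbf F_\infty$ by replacing $f$ with its mean on each interval that contains two or more change points.

**Proposition 3.4.** *Let Assumptions A–C hold, and let $\lambda_n\to0$ with $\lambda_n\ge C_0\log n/n$ for large $n$. There is a sequence $L_n\to\infty$, not depending on $f_0$, such that $\|\mathcal M_{L_n}\hat f_{n,\lambda_n}-f_0\|_2\to0$ almost surely for every interior $f_0$.*

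Suppose that $f_0\in\mathbf F_\infty$ and that the estimated change points are consistent in number and position, as under Theorem 3.5 and Corollary S1.10 of Frick, Hohage, and Munk (2014). Then $\mathcal M_{L_n}$ changes nothing with probability tending to one, so their limit laws are retained.

### 3.4 Examples

**Example 3.5** (Multiphase regression and Laplace deconvolution)**.** Repeated integration and convolution with $\frac12e^{-|x|}$ satisfy (1.3), by Theorems 4.2 and 4.1. The estimator is consistent for every interior signal, however irregular.

**Example 3.6** (Stable kernels)**.** Let $\phi^\wedge(\xi)=\exp(-|\xi|^\alpha)$ with $0<\alpha\le2$. This includes the Cauchy and Gaussian kernels. Theorem 3.1(ii) applies, and so does Theorem 3.2 for polynomial pieces. Theorem 3.3 applies if $\alpha<1$.

**Example 3.7** (Rheology)**.** The Hammerstein model in Section 5.2 of Frick, Hohage, and Munk (2014) leads to the kernel of Theorem 4.3 and to pieces $y^{-1}\exp(\vartheta_1+\vartheta_2\log y)$. Two such functions cross at most once. Hence Theorem 3.2 applies when $\Psi$ is a rectangle, jumps are allowed, and the number of pieces is chosen by (3.1). This does not affect their data analysis, which fixes two kinks.

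Our results are asymptotic, and the constants $c$ that the proofs give are very small. We do not treat noisy data with $\lambda<C_0\log n/n$. We also do not know whether the conclusion of Theorem 3.3 holds for the Gaussian kernel.

## 4 The link condition for some classes of integral operators

**Theorem 4.1** (positive definite convolution kernels)**.** *Let $I\supset[-1,1]$ and $\varphi(x,y)=\phi(x-y)$, with $\phi$ bounded and integrable. Suppose that $c\,\omega(|\xi|)\le\phi^\wedge(\xi)\le C\omega(|\xi|)$ for a nonincreasing function $\omega:[0,\infty)\to(0,\infty)$. Then Assumptions C and D hold, and*

$$c\,\omega(7m)\le w(m)\le C\big(\omega(m/12)+2^{-m}\big). \tag{4.1}$$

*Condition (1.3) holds if and only if $\inf_{\xi>0}\omega(2\xi)/\omega(\xi)>0$.*

**Theorem 4.2** (repeated integration)**.** *Let $I=[-1,1]$, $\beta\in\mathbb N$ and $\varphi(x,y)=\mathbf 1_{\{y\le x\}}(x-y)^{\beta-1}/(\beta-1)!$. Then Assumptions C and D hold, $w(m)\asymp m^{-\beta}$, and (1.3) holds.*

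**Theorem 4.3** (relaxation kernel)**.** *Let $0<a<b$ and $\varphi(x,y)=x^2y^2/(1+x^2y^2)$ on $[a,b]^2$. After rescaling $y$ to $[-1,1]$, Assumptions C and D hold, and $\sigma_{m+1}\le w(m)\le Ce^{-cm}$.*

---

# Supplementary Material

## S1 Some technical lemmata

For a given $f_0$ put $\mathcal E_\lambda(f)=\|\Phi(f-f_0)\|^2+\lambda N(f)$. The first lemma is a standard oracle inequality, and it is the only probabilistic step.

**Lemma S1.1.** *Under Assumptions A–C there are $C_0,C_1\ge1$ such that the following holds for every $f_0$ with $\sup|f_0|\le M$. Almost surely, for all large $n$ and all $\lambda\ge C_0\log n/n$, the function $\hat f=\hat f_{n,\lambda}$ satisfies*

$$\mathcal E_\lambda(\hat f)\le C_1\inf_{f\in\mathbf F_\infty}\mathcal E_\lambda(f). \tag{S1.1}$$

*Proof.* The functions $g=\Phi(f-f_0)$ are uniformly bounded. Put $Z_i=g(x_i)^2-2\varepsilon_ig(x_i)$ and

$$\Delta_n(f)=\|\Phi f-Y\|_n^2-\|\varepsilon\|_n^2=n^{-1}\textstyle\sum_iZ_i.$$

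Fix $t>0$ with $t\le1/(4v_0)$ and $\frac32t\sup g^2\le1$ for all these $g$. Conditioning on $x_1$ gives

$$Ee^{-tZ_1}\le Ee^{-tg(x_1)^2/2}\le e^{-tEg(x_1)^2/4},\qquad Ee^{tZ_1}\le Ee^{3tg(x_1)^2/2}\le e^{3tEg(x_1)^2}.$$

By Markov's inequality and Assumption B, $c\|g\|^2-z\le\Delta_n(f)\le C\|g\|^2+z$ with probability at least $1-2e^{-ntz}$.

Let $N\le n$ and $n\ge3$. There are at most $n^{CN}$ functions with at most $N$ pieces whose change points and parameters lie in fixed $n^{-2}$-nets. Take $z=C'N\log n/n$ with $C'$ large, and sum over these functions and over $N$. The total failure probability is $O(n^{-2})$. Outside a further event of probability $O(n^{-2})$ we have $n^{-1}\sum|\varepsilon_i|\le C$.

Rounding a function with $N\le n$ pieces to the nets changes it by $O(1/n)$ in $L^1$. It therefore changes $\Delta_n$ and $\|g\|^2$ by $O(1/n)$. For $N(f)>n$ we use only that $\Delta_n(f)$ and $\|g\|$ are bounded. By Borel–Cantelli, almost surely for large $n$ and all $f\in\mathbf F_\infty$,

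$$c\|g\|^2-C_2N(f)\frac{\log n}n\le\Delta_n(f)\le C\|g\|^2+C_2N(f)\frac{\log n}n,$$

with some $C_2\ge1$. Take $C_0=2C_2$. Then $\Delta_n+\lambda N$ lies between two constant multiples of $\mathcal E_\lambda$, and $n^{-1}\le\lambda\le\mathcal E_\lambda$. Now (3.1) gives (S1.1). □

We call $\hat f\in\mathbf F_\infty$ **$\lambda$-optimal** for $f_0$ if it satisfies (S1.1).

**Lemma S1.2.** *Under Assumptions C and D, $\sigma_{m+1}\le w(m)\le C\sigma_{\lfloor m/(4A)\rfloor}$ for large $m$. In particular, (1.3) is equivalent to $\inf_m w(2m)/w(m)>0$.*

*Proof.* The first inequality is the min-max principle. Let $V_j$ be the span of $\sin(\pi l(y+1)/2)$, $1\le l\le j$. A unit vector $u\in V_j$, extended by zero, lies in $H^1(\mathbb R)$ and has $\|u'\|_2\le\pi j/2$. By Plancherel's theorem, at most a quarter of its spectral mass lies outside $[-\pi j,\pi j]$. Hence

$$\|u\|_{(\pi j)}\ge1. \tag{S1.2}$$

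With $j=\lfloor m/(4A)\rfloor$ and $m$ large, Assumption D gives $\|\Phi u\|\ge cw(m)$ on the unit sphere of $V_j$. Thus $\sigma_j\ge cw(m)$. The equivalence follows because both sequences are positive and nonincreasing. □

**Lemma S1.3.** *Let $f^-\le s\le f^+$ be bounded measurable functions on a bounded interval $J$. Let $f$ be measurable with $f^-+\eta\le f\le f^+-\eta$, where $\eta>0$. For every $m$ there is a partition of $J$ into at most $2m+1$ intervals, and a function $v$ equal to one of $f^-,s,f^+$ on each of them, such that*

$$v-f\perp\Pi_m,\qquad\int_J|v-s|\le e^{|J|}\int_J|f-s|.$$

*If $s=f^-$, then $m+1$ intervals suffice.*

*Proof.* Minimize $\int e^y|v-s|\,dy$ over all $v$ with $f^-\le v\le f^+$ and $v-f\perp\Pi_m$. A minimizer exists by weak compactness. It satisfies the stated inequality because $f$ is a competitor.

The minimal value is a convex function of the $m$ prescribed moments. It is finite near the moments of $f$, since $\eta>0$, so it has a subgradient there. This means that, for some $P\in\Pi_m$, the minimizer also minimizes $\int(e^y|v-s|-Pv)$ under the sole constraint $f^-\le v\le f^+$.

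Therefore, almost everywhere, $v=f^+$ where $P>e^y$, $v=s$ where $|P|<e^y$, and $v=f^-$ where $P<-e^y$. By Rolle's theorem each of the functions $P\pm e^y$ has at most $m$ zeros. □

## S2 Proofs of Theorem 3.1(i) and Proposition 3.4

*Proof of Theorem 3.1(i).* By Lemma S1.1 it suffices to show that $\lambda$-optimal functions $f_\lambda$ converge to $f_0$ as $\lambda\to0$.

Let $f^\pm$ and $\eta$ belong to $f_0$ as in Definition 2.1. We first note that $f_0$ is an $L^1$-limit of functions $s\in\mathbf F_\infty$ with $f^-\le s\le f^+$. Take a partition of mesh $\delta$ that contains the change points of $f^\pm$, with $3\nu(\delta)\le\eta$. On each interval choose a member of $\mathcal F$ whose value at the midpoint is the mean of $f_0$ over the interval. This is possible because $\Psi$ is connected. The resulting $s$ lies between $f^-$ and $f^+$ and tends to $f_0$ as $\delta\to0$.

Let $m=m_\lambda$ be the least positive integer with $w(m)^2\le\lambda m$. Then $m\to\infty$, and by Lemma S1.2,

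$$w(m)^2\le\lambda m\le2w(m-1)^2\le Cw(m)^2.$$

Fix $\kappa\in(0,1)$ and an $s$ as above. Apply Lemma S1.3 to $f_0$ with $\lceil\kappa m\rceil$ moments. It gives $v\in\mathbf F_\infty$ with $N(v)\le2\kappa m+O(1)$ and $\|v-f_0\|_2^2\le C\|s-f_0\|_1$. The doubling property gives $w(\lceil\kappa m\rceil)\le C_\kappa w(m)$. Therefore

$$\limsup_{\lambda\to0}\frac{\inf\mathcal E_\lambda}{\lambda m}\le CC_\kappa^2\|s-f_0\|_1+2\kappa.$$

Let $s\to f_0$ and then $\kappa\to0$. By (S1.1),

$$N(f_\lambda)=o(m),\qquad\|\Phi(f_\lambda-f_0)\|=o(w(m)).$$

Assumption D now yields $\|f_\lambda-f_0\|_{(B)}\to0$ for $B=m/A$.

For the high frequencies, note that

$$\int_{\mathbb R}|f_\lambda(y+t)-f_\lambda(y)|^2dy\le4M^2(N(f_\lambda)+1)|t|+2\nu(|t|)^2.$$

The right side tends to zero uniformly in $|t|\le2/B$. For $|\xi|\ge B$, the average of $|e^{i\xi t}-1|^2$ over these $t$ is at least one. Hence $\int_{|\xi|>B}|f_\lambda^\wedge|^2\to0$. The same holds for $f_0$, because $B\to\infty$. Plancherel's theorem completes the proof. □

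*Proof of Proposition 3.4.* Write $\hat f=\hat f_{n,\lambda_n}$. Apply Lemma S1.3 with $s=f^-$ and $m_n=\lceil\lambda_n^{-1/2}\rceil$ moments, and then Lemma S1.1. Almost surely for large $n$,

$$\|\Phi(\hat f-f_0)\|^2\le\delta_n^2:=C\big(w(m_n)^2+\lambda_n^{1/2}\big),$$

where $C$ does not depend on $f_0$.

Let $P_L$ denote averaging over $L$ equal intervals, and put

$$e_L(\delta)=\sup\{\|P_{L^2}u\|_1:\ \|u\|_\infty\le2M,\ \|\Phi u\|\le\delta\}.$$

By injectivity, a bounded sequence with $\Phi u\to0$ tends weakly to zero. So $e_L(\delta)\to0$ as $\delta\to0$, for each $L$. Choose $L=L_n\to\infty$ so slowly that $e_{L_n}(\delta_n)\to0$. Then $P_{L^2}\hat f$ and $P_L\hat f=P_LP_{L^2}\hat f$ both tend to $f_0$ in $L^1$.

On the modified intervals, $\mathcal M_L\hat f=P_L\hat f$. The other intervals contain at most $L$ change points in total. On their union the $L^1$-distance between $\hat f$ and $P_{L^2}\hat f$ is thus at most $4M/L+2\nu(2/L^2)$. This proves convergence in $L^1$, and boundedness gives it in $L^2$. □

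## S3 Proofs of Theorems 3.1(ii), 3.2 and 3.3

We first show that rapid oscillations have the same moments as a very small function. We then show that a function with few change points cannot imitate the oscillations without reproducing them.

### S3.1 Oscillations and their small substitutes

Let $J\subset[-1,1]$ be an interval with midpoint $z$, parametrized by $y(t)=z+\frac12|J|\cos t$, $0\le t\le\pi$. Divide $[0,\pi]$ into $S$ equal **cells**. We say that $v$ is **$(S,q)$-oscillating** on $J$ if $t\mapsto v(y(t))$ is orthogonal to $\Pi_q$ on every cell.

For $Q\ge2$, let $E(J,S,Q)\subset J$ be the image of every $Q$-th cell among those contained in $[\pi/3,2\pi/3]$. There $\sqrt3/2\le\sin t\le1$. Hence, once $S/Q$ is large, $E=E(J,S,Q)$ satisfies

$$|E|\ge\frac{|J|}{3Q},\qquad|E\cap W|\le\frac{1.2\,|W\cap J|}{Q}+\frac\pi S\quad\text{for every interval }W. \tag{S3.1}$$

We also write $\mu(U)=\int_U(1-y^2)^{-1/2}dy$. This is the length of $U$ in the variable $t$ when $J=[-1,1]$.

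**Lemma S3.1.** *Let $v$ be bounded, supported in $J$ and $(S,q)$-oscillating on $J$. Let $k\ge1$ be an integer with $S\ge20k/q$.*

*(i) There is a step function $h$, supported in $J$ and with at most $8k$ jumps, such that $v-h\perp\Pi_k$ and $\|h\|_\infty\le2^{1-q}\|v\|_\infty$.*

*(ii) Let $J=[-1,1]$ and $0<\kappa<1$. There is an $h\in C^\infty$, vanishing outside a finite union of intervals of $\mu$-measure at most $\kappa$, such that $v-h\perp\Pi_k$ and*

$$\|h\|_{C^l}\le C_{l,\kappa}\,k^{2l}\,2^{-q}\|v\|_\infty\quad\text{for all }l\ge0.$$

*Proof.* We may take $J=[-1,1]$. For $P\in\Pi_k$ put $T(t)=P(\cos t)\sin t$. This is an odd trigonometric polynomial of degree at most $k$, and $\int vP\,dy=\int_0^\pi v(\cos t)T(t)\,dt$. Bernstein's inequality in $L^1$ (Zygmund (1959, Chapter X)) and symmetry give $\int_0^\pi|T^{(j)}|\le k^j\int_0^\pi|T|$.

On each cell subtract from $T$ its Taylor polynomial of degree $q-1$ at the left endpoint. The integral form of the remainder gives

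$$\Big|\int vP\Big|\le\|v\|_\infty\frac{(\pi/S)^q}{q!}\int_0^\pi|T^{(q)}|\le\Big(\frac{e\pi k}{Sq}\Big)^q\|v\|_\infty\int_0^\pi|T|\le2^{-q}\|v\|_\infty\int_0^\pi|T|.$$

Next divide $[0,\pi]$ into $7k$ equal intervals $I_j$ with left endpoints $t_j$. Let $b$ be a bounded probability density on $(0,1)$, and put $b_j(t)=b((t-t_j)/|I_j|)$. Then

$$\int_{I_j}|T|\le\Big|\int b_jT\Big|+\frac{\pi}{7k}\int_{I_j}|T'|.$$

Summing and using Bernstein's inequality gives $\int_0^\pi|T|\le2\sum_j|\int b_jT|$.

Thus $\int vP$ is a linear functional of the vector $(\int b_jT)_j\in\ell^1$, of norm at most $2^{1-q}\|v\|_\infty$. By the Hahn–Banach theorem there are numbers $|c_j|\le2^{1-q}\|v\|_\infty$ with $\int vP=\sum_jc_j\int b_jT$ for all $P\in\Pi_k$. Define $h(\cos t)=\sum_jc_jb_j(t)$. Then $v-h\perp\Pi_k$.

For (i) take $b=1$. For (ii) take $b\in C_c^\infty(0,1)$ supported in an interval of length $\kappa/\pi$. The derivative bounds follow from $d/dy=-(\sin t)^{-1}d/dt$ and from $\sin t\ge c/k$ on the support. □

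### S3.2 Functions with few sign changes

The next lemma finds a part of a thin set $E$ on which $u$ is small. It is essential that the permitted number of sign changes does not depend on how thin $E$ is.

**Lemma S3.2.** *Let $Q\ge2$, $d\in\mathbb N$ and $B\ge8d$. Let $E\subset[-1,1]$ satisfy*

$$|E|\ge\frac2{3Q},\qquad|E\cap W|\le\frac{2|W|}Q\quad\text{for all intervals with }|W|\ge\frac{16d}{QB}. \tag{S3.2}$$

*Let $u:[-1,1]\to[-1,1]$ change sign at most $B/600$ times, and let $\|u\|_{(B)}\le e^{-6d}$. Then there is a set $E'\subset E$ with*

$$|E'|\ge\frac1{3Q},\qquad\int_{E'}|u|\le125\,e^{-d}.$$

*Proof.* Put $\ell=8d/B\le1$ and $\rho=2/Q$, and let $y_1,\dots,y_K$ be the points of sign change. Cover $[-1,1]$ by at most $3/\ell$ adjacent intervals $W_j$ of length $\ell$, with midpoints $z_j$.

Call $W_j$ crowded if more than $d$ of the $y_l$ lie within $4\ell$ of $z_j$. Each $y_l$ is counted for at most nine intervals. So there are at most $9K/d$ crowded intervals, and they cover a part of $E$ of measure at most $9\rho K\ell/d$.

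Let $V(y)=\sum_l\log_+(\ell/|y-y_l|)$. By (S3.2), splitting the following integral at $r=\rho\ell/2$,

$$\int_E\log_+\frac\ell{|y-y_l|}\,dy=\int_0^\ell\big|E\cap[y_l-r,y_l+r]\big|\,\frac{dr}r\le3\rho\ell.$$

Hence $|E\cap\{V>d\}|\le3\rho K\ell/d$. Remove this set and the crowded intervals from $E$, and call the remainder $E'$. Then

$$|E\setminus E'|\le\frac{12\rho K\ell}d=\frac{192K}{QB}\le\frac1{3Q}.$$

Let $W_j$ be an interval that is not crowded. Put $t=(y-z_j)/\ell$, $t_l=(y_l-z_j)/\ell$ and

$$\psi_j(y)=\pm\Big(\frac{\sin t}t\Big)^{8d}\prod_{|t_l|\le4}(t-t_l).$$

Choose the sign so that $u\psi_j\ge0$ for $|t|\le4$. The product has at most $d$ factors, and we have the following properties.

- The Fourier transform of $\psi_j$ is supported in $[-B,B]$.
- On $E'\cap W_j$ we have $|\psi_j|\ge(0.95)^{8d}e^{-V}\ge e^{-2d}$.
- For $|t|\ge4$ we have $|\psi_j|\le(2|t|)^d|t|^{-8d}\le|t|^{-6d}$. So $\int_{|t|\ge4}|\psi_j|\,dy\le\ell e^{-3d}$.
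- For all $y$ we have $|\psi_j|\le17\cdot8^d/(1+t^2)$.

Let $\bar u$ be the orthogonal projection of $u$ onto the frequencies in $[-B,B]$. Then $\int u\psi_j=\int\bar u\psi_j$, and therefore

$$e^{-2d}\int_{E'\cap W_j}|u|\le\int_{\mathbb R}|\bar u|\,|\psi_j|+\ell e^{-3d}.$$

The function $G(y)=\sum_j(1+(y-z_j)^2/\ell^2)^{-1}$ satisfies $G\le5$ and $\int G\le3\pi$, so $\|G\|_{L^2(\mathbb R)}\le7$. Moreover $\|\bar u\|_{L^2(\mathbb R)}\le e^{-6d}$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$e^{-2d}\int_{E'}|u|\le119\cdot8^de^{-6d}+3e^{-3d}\le125\,e^{-3d}.\qquad\square$$

### S3.3 One perturbation

Fix $f^\pm\in\mathbf F_\infty$ and $\eta>0$. Let $\mathcal O$ be the set of measurable $f$ with $\inf(f-f^-)>\eta$ and $\inf(f^+-f)>\eta$. It is open in the supremum norm.

Fix an integer $D\ge2$, integers $m_i\to\infty$ and nonempty sets $\Lambda_i\subset(0,\infty)$ with

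$$\frac{m_i\inf\Lambda_i}{w(Dm_i)^2}\to\infty,\qquad\epsilon_i:=\frac{m_i\sup\Lambda_i}{w(m_i)^2}\to0. \tag{S3.3}$$

We speak of the *smooth case* if (S) holds and $\log(1/\epsilon_i)/\log m_i\to\infty$. Otherwise put $r_0=0$. Fix an integer $Q\ge10^5(r_0+1)C_1DA$.

Call $f_0\in\mathcal O$ **$i$-bad** if $\|\hat f-f_0\|_1\ge\eta/(4Q)$ for every $\lambda\in\Lambda_i$ and every $\hat f$ that is $\lambda$-optimal for $f_0$.

**Proposition S3.3.** *Let Assumptions C and D hold. Let $f\in\mathcal O$ agree with some $f_*\in\mathbf F_\infty$ outside a finite union of intervals $U$ with $\mu(U)<\pi/Q$, and let $0<\kappa<1$. Then for large $i$ there are functions $h_i\in C^\infty$ such that:*

*(a) $h_i$ vanishes outside a finite union of intervals of $\mu$-measure at most $\kappa$;*

*(b) $\|h_i\|_\infty\to0$, and in the smooth case $\|h_i\|_{C^l}\to0$ for every $l$;*

*(c) all functions in some uniform neighbourhood of $f+h_i$ are $i$-bad.*

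*Proof.* We omit the index $i$, and all statements refer to large $i$. Choose integers $d,q\to\infty$ with

$$q=o(d),\qquad d=o(m),\qquad d=o(\log(1/\epsilon)).$$

In the smooth case we also require $q/\log m\to\infty$. Otherwise we require $e^{6d}\nu(m^{-1/2})\to0$. Let $S=\lceil20Dm/q\rceil$ and $E=E([-1,1],S,Q)$.

*Step 1: an oscillating competitor.* Call a cell active if it is one of the cells that define $E$, or if its image meets $U$. There are at most $S/Q$ cells of each kind.

On each active cell apply Lemma S1.3 to $f$ in the variable $t$, with $s=f^-$ and $q$ moments. Let $g$ be the resulting function on the images of the active cells, and let $g=f=f_*$ elsewhere. Then $g\in\mathbf F_\infty$, and at each point of $E$ it equals $f^-$ or $f^+$. The difference $g-f$ is $(S,q)$-oscillating, and

$$N(g)\le2(S/Q)(q+2)+O(1)\le50Dm/Q.$$

*Step 2: the perturbation.* Apply Lemma S3.1(ii) to $v=g-f$ with $k=Dm$. This gives an $h$ with properties (a) and (b), and $g-(f+h)\perp\Pi_{Dm}$. In particular $f+h\in\mathcal O$. For all $f_0\in\mathcal O$ sufficiently close to $f+h$ we have $\|\Phi(g-f_0)\|\le4Mw(Dm)$. By (S3.3),

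$$\mathcal E_\lambda(g)\le51\lambda Dm/Q\quad\text{for all }\lambda\in\Lambda_i.$$

*Step 3: every $\lambda$-optimal function follows the competitor.* Let $\hat f$ be $\lambda$-optimal for such an $f_0$, with $\lambda\in\Lambda_i$. Put $u=(\hat f-g)/(4M)$ and $B=m/A$. From (S1.1),

$$N(\hat f)\le51C_1Dm/Q,\qquad\|\Phi u\|^2\le C\lambda m\le C\epsilon\,w(m)^2.$$

Assumption D gives $\|u\|_{(B)}\le C\epsilon^{\gamma/2}+Ae^{-\gamma m}=o(e^{-6d})$.

In the smooth case put $\tilde u=u$. Otherwise refine the partition of $u$ by a grid of mesh $m^{-1/2}$, and let $\tilde u$ be constant on each resulting interval, equal to a value of $u$ there. Then $\|\tilde u-u\|_\infty\le C\nu(m^{-1/2})=o(e^{-6d})$.

In both cases $\|\tilde u\|_{(B)}\le e^{-6d}$, and the number of sign changes of $\tilde u$ is at most

$$(r_0+1)\big(N(\hat f)+N(g)\big)+O(\sqrt m)\le B/600.$$

Condition (S3.2) follows from (S3.1), because $1/S=O(q/m)=o(d/B)$. Lemma S3.2 gives $E'\subset E$ with $|E'|\ge1/(3Q)$ and $\int_{E'}|\hat f-g|=O(e^{-d})$. Since $|g-f_0|\ge\eta$ on $E$,

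$$\|\hat f-f_0\|_1\ge\frac\eta{3Q}-O(e^{-d})\ge\frac\eta{4Q}.$$

All bounds are uniform in $f_0$, $\lambda$ and $\hat f$. □

### S3.4 Divergence along subsequences

*Proof of Theorem 3.1(ii).* By Lemma S1.2 there are $m_i\to\infty$ with $w(2m_i)/w(m_i)\to0$. Let $n_i$ be the first $n$ with $\lambda_n\le w(m_i)w(2m_i)/m_i$. Then $n_i\to\infty$. Because $\inf_n\lambda_{n+1}/\lambda_n>0$, we have $\lambda_{n_i}\asymp w(m_i)w(2m_i)/m_i$. So (S3.3) holds with $D=2$ and $\Lambda_i=\{\lambda_{n_i}\}$.

Fix a set $\mathcal O$ and a continuous $\tilde f\in\mathcal O$. Since $\Psi$ is connected and $\mathcal F$ is equicontinuous, some $f_*\in\mathbf F_\infty$ is uniformly as close to $\tilde f$ as we wish. Let $\chi$ be continuous with values in $[0,1]$, equal to one near the change points of $f_*$, and supported in short intervals around them. Then $f=\chi\tilde f+(1-\chi)f_*$ is continuous, is close to $\tilde f$, and satisfies the hypothesis of Proposition S3.3.

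Consequently, for every $j$, the functions that are $i$-bad for some $i\ge j$ contain a dense open subset of $\mathcal O\cap C([-1,1])$. Outside a meagre set, the continuous functions in $\mathcal O$ are therefore $i$-bad for infinitely many $i$. By separability, countably many sets $\mathcal O$ cover the continuous interior functions. Lemma S1.1 completes the proof. □

*Proof of Theorem 3.2.* By Lemma S1.2, $H(m)=-\log w(m)$ satisfies $H(m)\ge m^{a/2}$ for large $m$. Choose an integer $D$ with $D^{a/2}>4/\zeta$. Then $H(Dm_i)\ge(4/\zeta)H(m_i)$ along some sequence $m_i\to\infty$. Otherwise $H(D^j)=O((4/\zeta)^j)$, which contradicts the lower bound.

Put $n_i=\lceil1/w(Dm_i)\rceil$ and $\Lambda_i=[n_i^{-1},n_i^{-\zeta}]$. The first condition in (S3.3) holds. Moreover $n_i^{-\zeta}\le w(m_i)^4$, so $\epsilon_i\le m_iw(m_i)^2$. We are thus in the smooth case.

Choose a set $\mathcal O$ that contains $f_*$, and put $c=\eta/(4Q)$. We may assume $\kappa<\pi/Q$. Starting from $f_*$, apply Proposition S3.3 repeatedly. At step $j\ge1$ add a function $h^{(j)}$ such that:

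- it vanishes outside a finite union of intervals of $\mu$-measure at most $2^{-j}\kappa$;
- $\|h^{(j)}\|_{C^{l+j}}\le2^{-j}\min(\kappa,\delta_1,\dots,\delta_{j-1})$;
- the closed uniform ball of some radius $\delta_j>0$ around the new partial sum consists of $i_j$-bad functions, where $i_j>i_{j-1}$.

The exceptional sets have total $\mu$-measure less than $\pi/Q$, so the proposition applies at every step. The sum $h=\sum_jh^{(j)}$ converges in $C^\infty$ and has the stated bounds. The function $f_*+h$ lies in all the balls, so it is $i_j$-bad for every $j$. Now apply Lemma S1.1 along $n_{i_j}$. □

### S3.5 Divergence of the whole path

We now need an oscillating competitor at every resolution. We divide the interval into many regions, and renew the oscillations in only one region each time the resolution doubles. This keeps the number of jumps small compared with the resolution.

*Proof of Theorem 3.3.* Assumptions C and D hold by Theorem 4.1. Let $C_1$ be as in Lemma S1.1; for part (i) alone take $C_1=1$. It suffices to find an $f_0$ that has $L^1$-distance at least $c$ from all its $\lambda$-optimal functions, for all $\lambda>0$.

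*Step 1: the signal.* Fix an integer $R\ge10^8C_1A$ and put $Q=2^R$. Divide $[-1,1]$ into $R$ equal intervals $J_j$, with the index read modulo $R$. For large $j$ put

$$q_j=\lceil\sqrt j\,\rceil,\qquad S_j=\lceil20\cdot2^j/q_j\rceil,\qquad E_j=E(J_j,S_j,Q).$$

Apply Lemma S1.3 on each cell of $E_j$, with $f=0$, $f^\pm=\pm M/2$ and $s=f^-$. This gives a function $v_j$ that is $(S_j,q_j)$-oscillating on $J_j$, equals $\pm M/2$ on $E_j$, and vanishes elsewhere. It has at most $(S_j/Q)(q_j+2)\le22\cdot2^{j-R}$ jumps.

Lemma S3.1(i) gives step functions $h_j^+$ and $h_j^-$ supported in $J_j$, with at most $8\cdot2^j$ and $8\cdot2^{j-R}$ jumps respectively, such that

$$v_j-h_j^+\perp\Pi_{2^j},\qquad v_j-h_j^-\perp\Pi_{2^{j-R}},\qquad\|h_j^\pm\|_\infty\le M2^{-q_j}.$$

Choose $j_0>R$ so large that all this holds for $j\ge j_0$ and that $\sum_{j\ge j_0}2M2^{-q_j}\le M/8$. Define

$$f_0=\sum_{j\ge j_0}(h_j^+-h_j^-).$$

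*Step 2: the competitors.* For $i\ge j_0$ put

$$g_i=\sum_{j_0\le j<i}(h_j^+-h_j^-)+\sum_{i\le j<i+R}(v_j-h_j^-).$$

The $v_j$ in the second sum live on different intervals. So $|g_i|\le5M/8$ and $g_i\in\mathbf F_\infty$. Summing the numbers of jumps gives $N(g_i)\le50\cdot2^i$. Furthermore,

$$g_i-f_0=\sum_{i\le j<i+R}(v_j-h_j^+)-\sum_{j\ge i+R}(h_j^+-h_j^-).$$

Hence $|g_i-f_0|\ge M/4$ on $E^{(i)}=\bigcup_{i\le j<i+R}E_j$.

Every term in the last display is supported in one of the $R$ intervals and is orthogonal to $\Pi_{2^i}$. So the restriction of $g_i-f_0$ to each of these intervals is orthogonal to $\Pi_{2^i}$. By (S4.2) below with $r=1/R$, the Fourier transform of $g_i-f_0$ is $O(2^{-2^i})$ for $|\xi|\le R2^i/6$. Since $\phi^\wedge\in L^2$, and by the second condition in (3.2),

$$\|\Phi(g_i-f_0)\|\le C\big(2^{-2^i}+\omega(R2^i/6)\big)\le C_3\,\omega(R2^i/6)=:\delta_i.$$

*Step 3: small penalties.* Given $\lambda$, let $i\ge j_0$ be least with $\delta_i^2\le\lambda2^i$. As $\lambda\to0$ we have $i\to\infty$, and eventually $\lambda2^i<2\delta_{i-1}^2$. Also $\mathcal E_\lambda(g_i)\le51\lambda2^i$. Every $\lambda$-optimal $\hat f$ therefore satisfies

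$$N(\hat f)\le51C_12^i,\qquad\|\Phi(\hat f-g_i)\|\le C\,\omega(R2^i/12).$$

Put $u=(\hat f-g_i)/(4M)$, $m=\lfloor R2^i/168\rfloor$, $B=m/A$ and $d=\lceil i^{3/4}\rceil$. By (4.1), $w(m)\ge c\,\omega(R2^i/24)$. The first condition in (3.2) then gives $\|\Phi u\|/w(m)=O(2^{-ai})$. By Assumption D, $\|u\|_{(B)}\le e^{-6d}$ for large $i$.

The step function $u$ changes sign at most $101C_12^i\le B/600$ times, by the choice of $R$. Summing (S3.1) over $i\le j<i+R$ shows that $E^{(i)}$ satisfies (S3.2), because $\sum_j1/S_j=O(\sqrt i\,2^{-i})=o(d/B)$. Lemma S3.2 yields

$$\|\hat f-f_0\|_1\ge\frac M{12Q}-500Me^{-d}\ge\frac M{24Q}$$

for all $\lambda$ below some $\lambda_*>0$.

*Step 4: the other penalties.* The sets $\{f\in\mathbf F_\infty:N(f)\le k\}$ are compact in $L^1$. If $f_0$ agreed a.e. with a member of $\mathbf F_\infty$, then by injectivity this member would minimize $\mathcal E_\lambda$ for small $\lambda$. That contradicts Step 3. So $f_0$ has positive distance from each of these compact sets.

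For $\lambda\ge\lambda_*$, comparison with the zero function gives $N(\hat f)\le C_1(1+\|\Phi f_0\|^2/\lambda_*)$. This gives a uniform lower bound for these $\lambda$ as well. Part (i) follows, and part (ii) follows from Lemma S1.1. □

## S4 Proofs of Theorems 4.1, 4.2 and 4.3

Throughout this section $\|u\|_2\le1$.

*Proof of Theorem 4.1.* We have $\|\Phi u\|\ge\langle\Phi u,u\rangle=(2\pi)^{-1}\int\phi^\wedge|u^\wedge|^2$. Hence

$$\omega(B)\|u\|_{(B)}^2\le C\|\Phi u\|\quad\text{for all }B>0. \tag{S4.1}$$

In particular $\Phi$ is injective. Applying (S4.1) and (S1.2) to a unit vector of $V_{m+1}\cap\Pi_m^\perp$ gives the lower bound in (4.1).

Suppose that $u\perp\Pi_m$ is supported in an interval of length $2r\le2$. Taylor expansion of $e^{-i\xi y}$ at the midpoint gives

$$|u^\wedge(\xi)|\le\sqrt2\,(er|\xi|/m)^m. \tag{S4.2}$$

Take $r=1$ and split $\int|\phi^\wedge u^\wedge|^2$ at $|\xi|=m/6$. Since $m(e/6)^{2m}$ is bounded, we obtain

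$$w(m)\le C\sup_{0<\xi\le m/6}\omega(\xi)(6\xi/m)^m. \tag{S4.3}$$

Splitting the supremum at $m/12$ gives the upper bound in (4.1).

For Assumption D we need an extrapolation inequality. For $0<\xi\le B$ and $k\in\mathbb N$,

$$\|u\|_{(B)}\le k(2eB/\xi)^k\|u\|_{(\xi)}+2\sqrt B\,(2eB/k)^k. \tag{S4.4}$$

To prove it, choose $k$ nodes $\xi_0,\dots,\xi_{k-1}$ in $[-\xi,\xi]$ with spacing $2\xi/k$. By averaging over their position we can arrange that $\sum_j|u^\wedge(\xi_j)|^2\le\frac k{2\xi}\|u\|_{(\xi)}^2$. On $[-B,B]$ the $j$-th Lagrange polynomial is bounded by

$$\frac{(kB/\xi)^{k-1}}{j!\,(k-1-j)!}\le(2e)^k(B/\xi)^{k-1}.$$

All derivatives of $u^\wedge$ are bounded by $\sqrt2$, so the interpolation error is at most $\sqrt2(2B)^k/k!$. The Cauchy–Schwarz inequality and integration over $[-B,B]$ give (S4.4).

Now let $m\ge2$, $B=m/100$ and $\tau=\|\Phi u\|/w(m)$. By (S4.3) there is a $\xi\in(0,m/6]$ with $w(m)\le C\omega(\xi)(6\xi/m)^m$. By (S4.1),

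$$\|u\|_{(\xi)}\le C\tau^{1/2}(6\xi/m)^{m/2}.$$

If $\xi\ge B$, this gives $\|u\|_{(B)}\le C\tau^{1/2}$. Otherwise (S4.4) with $k=\lfloor m/2\rfloor\ge m/3$ gives

$$\|u\|_{(B)}\le C\tau^{1/2}k\,(12e/100)^k+2\sqrt B\,(6e/100)^{m/3}\le C\tau^{1/2}+Ce^{-m/2}.$$

So Assumption D holds with $\gamma=1/2$ and $A$ large.

It remains to compare the two doubling conditions. A positive nonincreasing doubling function is bounded below by a negative power. If $\omega$ is doubling, (4.1) therefore gives $w(m)\asymp\omega(m)$, and $w$ is doubling. If $w$ is doubling, the term $2^{-m}$ in (4.1) can be absorbed for large $m$, and

$$\omega(7m)\le Cw(m)\le Cw(400m)\le C\omega(33m).$$

By monotonicity $\omega$ is doubling. Lemma S1.2 completes the proof. □

*Proof of Theorem 4.2.* Assumption C is clear. Cut off the kernel smoothly for $x-y>2$. Then $\Phi$ is the restriction of a convolution with $|\phi^\wedge(\xi)|\le C(1+|\xi|)^{-\beta}$. The proof of (S4.3) used only an upper bound on $|\phi^\wedge|$, so $w(m)\le Cm^{-\beta}$.

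Write $\|u\|_{(m)}=\sqrt{2\pi}\langle u,\psi\rangle$, where $\psi$ has norm one in $L^2(\mathbb R)$ and spectrum in $[-m,m]$. Then $\sup|\psi|\le\sqrt m$. For $0<\kappa\le1/2$ choose $\chi\in C_c^\infty(-1,1)$ that equals one except within $\kappa/m$ of the endpoints, with $|\chi^{(j)}|\le C(m/\kappa)^j$ for $j\le\beta$. Integration by parts gives

$$|\langle u,\psi\rangle|\le|\langle\Phi u,(\chi\psi)^{(\beta)}\rangle|+\|(1-\chi)\psi\|_2\le C(m/\kappa)^\beta\|\Phi u\|+C\sqrt\kappa.$$

Optimizing over $\kappa$, and using $\|u\|_{(m)}\le\sqrt{2\pi}$, we obtain

$$\|u\|_{(m)}\le C\big(m^\beta\|\Phi u\|\big)^{1/(2\beta+1)}.$$

This implies Assumption D. With $7m$ in place of $m$, and applied to a unit vector of $V_{m+1}\cap\Pi_m^\perp$, it also gives $w(m)\ge cm^{-\beta}$. Condition (1.3) follows from Lemma S1.2. □

*Proof of Theorem 4.3.* We work on $[a,b]$; rescaling changes only constants. The functions $\varphi(x,\cdot)$ are holomorphic and uniformly bounded in a fixed ellipse around $[a,b]$. Their Chebyshev series therefore converge at a uniform geometric rate, and $w(m)\le Ce^{-cm}$.

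Put

$$G(z)=\int_a^b\frac{y^2u(y)}{y^2-z}\,dy,$$

so that $(\Phi u)(x)=G(-x^{-2})$. Let $\mathcal K$ be a closed disc in the right half plane whose interior contains $[a^2,b^2]$. Let $\Gamma$ be a slightly larger concentric circle in that half plane. The function $G$ is holomorphic outside $\mathcal K$, including at infinity, and is bounded there uniformly in $u$.

On $\Sigma=[-a^{-2},-b^{-2}]$ it is uniformly Lipschitz, so $\sup_\Sigma|G|\le C\|\Phi u\|^{2/3}$. The two constants theorem (Ransford (1995, Section 4.3)) gives $|G(z)|\le C(\sup_\Sigma|G|)^{\theta(z)}$. Here $\theta$ is the harmonic measure of $\Sigma$ in the complement of $\Sigma\cup\mathcal K$, and it is bounded away from zero on $\Gamma$. Hence $\sup_\Gamma|G|\le C\|\Phi u\|^\gamma$ for some $\gamma\in(0,1)$.

By Cauchy's formula,

$$u^\wedge(\xi)=-\frac1{2\pi i}\oint_\Gamma G(z)\,e^{-i\xi\sqrt z}\,\frac{dz}z.$$

Thus $\|u\|_{(B)}\le Ce^{CB}\|\Phi u\|^\gamma$, and in particular $\Phi$ is injective. For $B=m/A$ with $A$ large, $e^{CB}w(m)^\gamma$ is bounded uniformly in $m$ and $A$. This proves Assumption D. □
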